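\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hl}{\hat{\ell}}

\begin{document}
\title{How Many Step Sizes Does Splitting Need? Optimal Deterministic Rates for the Sum of Two Strongly Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A,B:\R^n\rightrightarrows\R^n$ be maximal $\beta$-strongly monotone operators, $\beta>0$, whose sum has a zero $u^\ast$. We determine how close to $u^\ast$ a deterministic method can get with $k$ resolvent evaluations of each operator, when the number of different step sizes is limited. Errors are worst-case over all dimensions, relative to the initial distance to a fixed point of the unit-step Peaceman-Rachford method. If $A$ is available only with step size $1$, the optimal error is exactly $((1-\beta)^2+8\beta(1+\beta)k)^{-1/2}$, and it is asymptotically the same if $B$ is restricted too. With unrestricted step sizes it is exactly $1/(1+\beta(4k-1))$. Our main result covers the range in between. With step size $1$ and a fixed number $K\geq1$ of other step sizes, which may depend on $k$ and be chosen adaptively, the optimal error is $(1+o(1))\sqrt{\ln_K k}/(4\beta k)$, where $\ln_K$ is the $K$-fold iterated logarithm. The order $1/k$ is attainable if and only if at least $\log^\ast k-O(1)$ step sizes are allowed. The upper bounds come from explicit methods that store two vectors. The lower bounds hold for affine operators and for methods with unlimited memory.
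\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the monotone inclusion
\begin{equation}\label{MIP}
0\in(A+B)(u),
\end{equation}
in which $A,B:\R^n\rightrightarrows\R^n$ are maximal $\beta$-strongly monotone and $\beta>0$. No Lipschitz continuity is assumed. We suppose that \eqref{MIP} has a solution $u^\ast$, necessarily unique. We choose $a^\ast\in A(u^\ast)$ with $-a^\ast\in B(u^\ast)$ and put $x^\ast:=u^\ast+a^\ast$.

Splitting methods access $A$ and $B$ through the resolvents $J_{\rho A}$ and $J_{\rho B}$, where $J_T:=(I+T)^{-1}$ and $\rho>0$ is the step size. The best known one is the relaxed Peaceman-Rachford (PR) method \cite{Lions}. For $\rho=1$ it reads
\begin{equation}\label{PR}
x_k=x_{k-1}+\theta\big(J_B(2J_A(x_{k-1})-x_{k-1})-J_A(x_{k-1})\big),
\end{equation}
and it has $x^\ast$ as a fixed point. Dong and Fischer \cite{Dong} proved convergence for $0<\theta<2+\beta$. Monteiro and Sim \cite{Monteiro} added $\theta=2+\beta$, obtained pointwise and ergodic rates, and showed that convergence can fail for $\theta\geq2+\beta+\min\{\beta,1/\beta\}$. Sim \cite{Sim} studied the interval in between. The interest of a large $\theta$ is visible in the standard ergodic estimate (compare \cite{DavisYin1}). If $\|x_0-x^\ast\|\leq R$ and $\theta\leq2+\beta$, the average $\bar u_k$ of the first $2k$ resolvent values satisfies
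\begin{equation}\label{ergodic}
\|\bar u_k-u^\ast\|^2\leq\frac{R^2}{4\beta\theta k}.
\end{equation}
A constant relaxation parameter cannot be raised further. For every $\theta>2+\beta$, the iteration \eqref{PR} diverges on a linear problem in the plane, contrary to the convergence statement in \cite{Sim} (see Remark \ref{rem:divergence}).

The other known way to gain speed is to vary $\rho$. Under strong convexity or strong monotonicity, the methods of Chambolle and Pock \cite{Chambolle} and of Davis and Yin \cite{DavisYin2} reach distance $O(1/k)$ from the solution. Chari, Jang, Ryu and A\c{c}\i kme\c{s}e \cite{Chari} give a method of this kind with an optimal leading constant. These methods use a new step size at every iteration. That can be expensive: when a resolvent is evaluated by a direct linear solver, as is usual for the least-squares term in the weighted Lasso problem of \cite{Monteiro,Sim}, each new step size requires a new factorization. For this reason practical solvers change the step size only occasionally \cite{Stellato}.

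We therefore ask what the best possible rate is at the step size $\rho=1$ used in \cite{Sim}, and what each further step size is worth. Consider deterministic methods that evaluate $k$ resolvents of each operator and use, for $A$, at most $K$ step sizes other than $1$. Let $E_K(k)$ be the best bound on $\|\hat u-u^\ast\|/R$ that such a method can guarantee in all dimensions, where $\hat u$ is its output. We prove that
\begin{align}
E_0(k)&=\frac{1}{\sqrt{(1-\beta)^2+8\beta(1+\beta)k}},\label{main0}\\
E_K(k)&=\frac{\sqrt{\ln_K(k/\ln k)+O(1)}}{4\beta k}\qquad(K\geq1,\ k\geq3),\label{mainK}\\
E_\infty(k)&=\frac{1}{1+\beta(4k-1)}.\label{maininf}
\end{align}
The $O(1)$ term is bounded by a constant that depends only on $\beta$. If $B$ is confined to the same set of step sizes as $A$, then \eqref{mainK} is unchanged and \eqref{main0} holds up to a factor $1+o(1)$.

To leading order, \eqref{main0} is the bound \eqref{ergodic} at $\theta=2+2\beta$. For $\beta\leq1$ this is the right endpoint of the interval in \cite{Monteiro,Sim}. Thus the speed suggested by that endpoint is achievable, by a different iteration, and it cannot be exceeded. By \eqref{mainK}, one additional step size, chosen in terms of $k$, improves the order from $k^{-1/2}$ to $\sqrt{\ln k}/k$. A second improves it to $\sqrt{\ln\ln k}/k$, and $\log^\ast k-O(1)$ of them are necessary and sufficient for the order $1/k$. In \eqref{maininf}, what is added to \cite{Chari}, where the initial error is measured differently, is a value that is exact for every $k$. We also find the exact optimal error for every prescribed nonincreasing sequence of step sizes for $A$ that starts at $1$.

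The upper bounds propagate an ellipsoid that contains $(u^\ast,a^\ast)$, as in set-membership state estimation \cite{Bertsekas}. The lower bounds use a resisting oracle in the sense of \cite{Nemirovsky}. Its state is the $2\times2$ Gram matrix of the part of $(u^\ast,a^\ast)$ that the method has not yet seen. The two constructions are dual to each other, which is why the bounds match. Exact oracle bounds for other problems can be found in \cite{Drori,Park}.

Section \ref{sec:technical} collects three technical results. Section \ref{sec:prelim} defines the oracle model and the methods that we use. Section \ref{sec:optimal} develops the two constructions and their duality, and Section \ref{sec:rates} derives the rates.

\subsection{Conventions and Notations}

A pair of vectors $u,a\in\R^n$ is written as a matrix $Z=[u\ a]\in\R^{n\times2}$. For a positive semidefinite $2\times2$ matrix $Q$ we put $\|Z\|_Q^2:=\langle Q,Z^TZ\rangle$, with the trace inner product. We write $e_1=(1,0)^T$.

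For a subspace $V$, the orthogonal projection onto $V$ is $\Pi_V$, and $V^2$ is the set of pairs with both columns in $V$.

For $x\geq0$, let $\ln_1x:=\ln\max\{1,x\}$ and $\ln_{K+1}x:=\ln_1(\ln_Kx)$. Let $\log^\ast x$ be the least $K\geq1$ with $\ln_Kx\leq1$. Since $\ln_1$ is nondecreasing and $1$-Lipschitz,
\begin{equation}\label{logshift}
\ln_K(x/r)\geq\ln_Kx-\ln r\qquad(r\geq1,\ K\geq1).
\end{equation}

\section{Technical Results}\label{sec:technical}

The first two propositions account for the iterated logarithm.

\begin{proposition}\label{prop:integral}
Let $y>\eta_0>0$ and $K\geq1$. Let $\phi$ be a step function on $(\eta_0,y]$ that takes at most $K$ values and satisfies $\phi(\eta)\geq\eta$. Then
\[
\int_{\eta_0}^y\phi(\eta)\,\frac{d\eta}{\eta}\geq y\ln_K(y/\eta_0).
\]
\end{proposition}
\begin{proof}
By scaling we may take $\eta_0=1$. We use induction on $K$. If $\phi\geq y$ everywhere, the integral is at least $y\ln y\geq y\ln_Ky$. Since $\phi(y)\geq y$, this covers $K=1$.

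Otherwise let $w\in(1,y)$ be the largest value of $\phi$ below $y$. On $(w,y]$ we have $\phi>w$, and so $\phi\geq y$. On $(1,w]$ the function $\min\{\phi,w\}$ takes at most $K-1$ values and is at least $\eta$. Put $r=y/w$ and $h=\ln_{K-1}y$. By induction and \eqref{logshift}, the integral is at least
\[
w\ln_{K-1}w+y\ln r\geq y\Big(\frac hr+\ln r-\frac{\ln r}{r}\Big).
\]
If $h\leq1$, then $\ln_Ky=0$ and there is nothing to prove. If $h>1$, use $h/r+\ln r\geq1+\ln h$ and $\ln r\leq r$.
\end{proof}

\begin{proposition}\label{prop:menu}
For $y\geq1$ and $K\geq1$ there are numbers $1=\tau_0\leq\tau_1\leq\dots\leq\tau_K=y$ with
\[
\sum_{j=1}^K\tau_j\ln(\tau_j/\tau_{j-1})\leq y(\ln_Ky+3).
\]
\end{proposition}
\begin{proof}
Let $\Lambda_0=y$ and $\Lambda_j=1+\ln\Lambda_{j-1}\geq1$. Since $\ln(h+3)\leq\ln_1h+\ln4$ for $h\geq0$, induction gives $\Lambda_j\leq\ln_jy+3$ for $j\geq1$. Define $\tau_K=y$ and $\tau_{j-1}=\max\{1,\tau_j/\Lambda_{j-1}\}$. Then $\tau_0=1$.

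Let $\Sigma_j$ be the sum of the first $j$ terms. We show by induction that $\Sigma_j\leq\tau_j\Lambda_j$. If $\tau_{j-1}=1$, then $\Sigma_{j-1}=0$. If not, $\Sigma_{j-1}\leq\tau_{j-1}\Lambda_{j-1}=\tau_j$. In both cases $\Sigma_j\leq\tau_j+\tau_j\ln\Lambda_{j-1}=\tau_j\Lambda_j$.
\end{proof}

The third proposition will supply the answers of the resisting oracle. Part (b) is an affine, one-step relative of Lance's interpolation theorem for nest algebras \cite{Lance}. Fix linearly independent $\ell,\hl\in\R^2$ and put $\Omega(Z)=\|Z\ell\|^2-\|Z\hl\|^2$. An affine subspace $\mathcal L\subset\R^{n\times2}$, possibly empty, is \emph{compatible} with $Z^\ast$ if
\[
\Omega(Z-Z^\ast)>0\ \text{ for all }Z\in\mathcal L,\qquad
\Omega(Z-Z')>0\ \text{ for all distinct }Z,Z'\in\mathcal L.
\]

\begin{proposition}\label{prop:extension}
Let $\mathcal L$ be compatible with $Z^\ast$.
\begin{enumerate}
\item[(a)] There is an affine map $\Phi:\R^n\to\R^n$, with linear part of norm less than $1$, such that $Z\hl=\Phi(Z\ell)$ for all $Z\in\mathcal L\cup\{Z^\ast\}$.
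\item[(b)] Let $V\subset V'$ be subspaces with $\mathcal L\subset V^2$ and
\begin{equation}\label{distance}
\operatorname{dist}(Z^\ast\hl,V')<\operatorname{dist}(Z^\ast\ell,V).
\end{equation}
Then $\mathcal L$ is contained in an affine subspace $\mathcal L'\subset(V')^2$ that is compatible with $Z^\ast$ and satisfies $\{Z\ell:Z\in\mathcal L'\}=V$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Every nonzero direction of the affine hull of $\mathcal L\cup\{Z^\ast\}$ is a difference of two points of $\mathcal L$, or a multiple of $Z^\ast-Z$ with $Z\in\mathcal L$. So $\Omega$ is positive on these directions. Hence, as $Z$ ranges over the hull, $Z\ell\mapsto Z\hl$ is a well-defined affine map whose linear part has norm less than $1$. Compose it with the orthogonal projection onto its domain.

(b) Define $r>0$ by $r^2=\operatorname{dist}(Z^\ast\ell,V)^2-\operatorname{dist}(Z^\ast\hl,V')^2$. Regard $V'$ as the subspace $V'\times\{0\}$ of $V'\times\R$. Define a pair $\tilde Z$ in this larger space by
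\[
\tilde Z\ell=(\Pi_VZ^\ast\ell,\,r),\qquad\tilde Z\hl=(\Pi_{V'}Z^\ast\hl,\,0).
\]
By the Pythagorean theorem,
\begin{equation}\label{same}
\Omega(Z-\tilde Z)=\Omega(Z-Z^\ast)\quad\text{whenever }Z\ell\in V\text{ and }Z\hl\in V'.
\end{equation}
Thus $\mathcal L$ is compatible with $\tilde Z$. Apply (a) in $V'\times\R$. After composing with the projection onto $V'$, we may assume that the resulting map $\Phi$ takes values in $V'$. Let
\[
\mathcal L'=\{Z:\ Z\ell\in V,\ Z\hl=\Phi(Z\ell)\}.
\]
This affine subspace contains $\mathcal L$ and lies in $(V')^2$, and $Z\ell$ takes every value in $V$ on it. Since $\Phi$ is a strict contraction, $\Omega$ is positive on differences of distinct points of $\mathcal L'$. Finally, each $Z\in\mathcal L'$ has $Z\ell\neq\tilde Z\ell$, because $r>0$. So $\Omega(Z-\tilde Z)>0$, and \eqref{same} gives $\Omega(Z-Z^\ast)>0$.
\end{proof}

\section{Preliminaries to Complexity Analysis}\label{sec:prelim}

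Write $T_{1}=A$ and $T_{-1}=B$. A \emph{call of type} $(\epsilon,t)$, where $\epsilon=\pm1$ and $t>0$, evaluates $J_{\rho T_\epsilon}$ with step size $\rho=1/t$ at one point. A \emph{method} is a deterministic rule that is given $n,\beta,x_0,R$, makes a bounded number of calls, and outputs a point $\hat u$. The type and argument of each call, and the output, may depend in any way on the earlier answers. The \emph{worst-case error} of a method is the supremum of $\|\hat u-u^\ast\|/R$ over all $n$, $x_0$, $R>0$, and all problems \eqref{MIP} with $\|x_0-x^\ast\|\leq R$.

Consider methods that make at most $k$ calls to each operator. We let $E_K(k)$ be the infimum of the worst-case error over those whose calls to $A$ use, in every run, at most $K$ distinct step sizes other than $1$. We define $\bar E_K(k)$ in the same way, but count the step sizes of the calls to $A$ and $B$ together. Thus $E_K(k)\leq\bar E_K(k)$. The index $K=\infty$ means that there is no restriction.

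All our upper bounds come from \emph{two-vector methods}. These start from $(u_0,a_0)=(x_0,0)$ and iterate
\begin{equation}\label{method}
\begin{gathered}
v_i=J_{\rho_iT_{\epsilon_i}}(u_{i-1}+\epsilon_i\rho_ia_{i-1}),\\
u_i=u_{i-1}+\kappa_i^1(v_i-u_{i-1}),\qquad a_i=a_{i-1}+\kappa_i^2(v_i-u_{i-1}),
\end{gathered}
\end{equation}
with types and gains $\kappa_i=(\kappa_i^1,\kappa_i^2)^T\in\R^2$ fixed in advance. After $N$ calls the output is $u_N$. The iteration \eqref{PR} has this form, with $x_k=u_{2k}+a_{2k}$: the calls alternate, the gains are $(1,-1)$ for $A$, and they are any two numbers with sum $\theta$ for $B$.

We next express a call through Minty's parametrization \cite{Minty}. Let $\Gamma_\epsilon=\{[u\ a]:\epsilon a\in T_\epsilon(u)\}$. The pair $Z^\ast=[u^\ast\ a^\ast]$ lies in $\Gamma_1\cap\Gamma_{-1}$. To the type $(\epsilon,t)$ we attach
\[
c=t+\beta,\qquad\ell=(t,\epsilon)^T,\qquad\hl=(t+2\beta,-\epsilon)^T.
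\]
The vectors $\ell,\hl$ are linearly independent, and $\ell+\hl=2ce_1$. Evaluating $J_{\rho T_\epsilon}$ at $w/t$ amounts to finding the unique $Z\in\Gamma_\epsilon$ with $Z\ell=w$. For every symmetric $2\times2$ matrix $G$,
\begin{equation}\label{identity}
\ell^TG\ell-\hl^TG\hl=4c\,\omega_\epsilon(G),\qquad\text{where }\omega_\epsilon(G):=\epsilon G_{12}-\beta G_{11}.
\end{equation}
Taking $G=(Z-Z')^T(Z-Z')$, we see that $T_\epsilon$ is $\beta$-strongly monotone if and only if
\begin{equation}\label{nonexp}
\|(Z-Z')\hl\|\leq\|(Z-Z')\ell\|\quad\text{for all }Z,Z'\in\Gamma_\epsilon.
\end{equation}
Identity \eqref{identity} also shows that compatibility, as defined in Section \ref{sec:technical}, depends on $\epsilon$ but not on $t$. We call it \emph{$\epsilon$-compatibility}. Finally, let $Q_0$ be the $2\times2$ matrix of all ones, so that $\|Z^\ast-[x_0\ 0]\|_{Q_0}=\|x^\ast-x_0\|$.

We close the section by justifying the two statements about \eqref{PR} made in the introduction. They serve only for comparison.

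\begin{remark}\label{rem:divergence}
Let $u=J_A(x_{k-1})$ and $v=J_B(2u-x_{k-1})$. Adding the strong monotonicity inequalities for $A$ and $B$ gives
\[
\|x_k-x^\ast\|^2\leq\|x_{k-1}-x^\ast\|^2-\theta(2+\beta-\theta)\|u-v\|^2-4\beta\theta\big\|\tfrac12(u+v)-u^\ast\big\|^2.
\]
Summation and convexity yield \eqref{ergodic} for $\theta\leq2+\beta$.

Now identify $\R^2$ with $\mathbb C$, and let $A=B$ be multiplication by $\lambda=\beta+\mathrm i\tau$. Then \eqref{PR} reads $x_k=(1-\theta/\zeta)x_{k-1}$ with $\zeta=(1+\lambda)^2/(2\lambda)$. The multiplier has modulus greater than $1$ exactly when
\[
\theta>2\operatorname{Re}\zeta=2+\beta+\frac{\beta}{\beta^2+\tau^2}.
\]
For any $\theta>2+\beta$ this holds when $\tau$ is large. If $x_0$ avoids countably many lines, no coordinate of any $x_k$ vanishes, so Assumption 4.1 of \cite{Sim} is satisfied. Hence Corollary 4.7 of \cite{Sim} does not hold as stated for $n=2$. Examples of this kind underlie the tightness results of \cite{Huang} for compositions of averaged maps.
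\end{remark}

\section{Optimality of Two-Vector Methods}\label{sec:optimal}

A \emph{schedule} is a list of types $(\epsilon_i,t_i)$, $1\leq i\leq N$. Weights $\sigma_1,\dots,\sigma_N\geq0$ are \emph{feasible} for it if, for every $i$,
\begin{equation}\label{feasible}
Q_{i-1}\succeq\sigma_i\ell_i\ell_i^T,\qquad\text{where }Q_i:=Q_{i-1}-\sigma_i\ell_i\ell_i^T+\sigma_i\hl_i\hl_i^T.
\end{equation}

\begin{lemma}\label{lem:upper}
Given feasible weights, choose gains with $Q_i\kappa_i=2\sigma_ic_i\hl_i$. Then the iterates $C_i=[u_i\ a_i]$ of \eqref{method} satisfy $\|Z^\ast-C_i\|_{Q_i}\leq\|x_0-x^\ast\|$. In particular, if $Q_N\succeq se_1e_1^T$, then $s\|u_N-u^\ast\|^2\leq\|x_0-x^\ast\|^2$.
\end{lemma}
\begin{proof}
The gains exist because $Q_i\succeq\sigma_i\hl_i\hl_i^T$. Call $i$ finds the pair $Z_i\in\Gamma_{\epsilon_i}$ with $Z_i\ell_i=C_{i-1}\ell_i$, whose first column is $v_i$. Therefore $(Z_i-C_{i-1})\hl_i=2c_i(v_i-u_{i-1})$. Put $Y_i=Q_{i-1}-\sigma_i\ell_i\ell_i^T\succeq0$ and consider the nonnegative quadratic function
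\[
F(X)=\|X-C_{i-1}\|_{Y_i}^2+\sigma_i\|(X-Z_i)\hl_i\|^2.
\]
By \eqref{nonexp}, $F(Z^\ast)\leq\|Z^\ast-C_{i-1}\|_{Q_{i-1}}^2$. The gradient of $F$ vanishes when
\[
(X-C_{i-1})Q_i=2\sigma_ic_i(v_i-u_{i-1})\hl_i^T,
\]
and $X=C_i$ solves this equation. Hence $F(Z^\ast)=F(C_i)+\|Z^\ast-C_i\|_{Q_i}^2$. It follows that $\|Z^\ast-C_i\|_{Q_i}$ is nonincreasing in $i$.
\end{proof}

For lower bounds, we say that a move $G\to G'$ between symmetric $2\times2$ matrices is \emph{admissible} for a given type if
\begin{equation}\label{admissible}
G\succeq G'\succeq0,\qquad\hl^TG'\hl\leq\ell^TG\ell,\qquad\ell^TG\ell>0.
\end{equation}
A \emph{strategy} starts from a matrix $G_0\succeq0$. On seeing the type of the $i$-th call of a method, it selects an admissible move $G_{i-1}\to G_i$. It need not know the types of later calls.

\begin{lemma}\label{lem:lower}
Consider a method with at most $N$ calls, and a strategy with $R^2:=\langle Q_0,G_0\rangle>0$. Let $x_0=0$, $n\geq3N+3$ and $0<\gamma<1$. There are affine $\beta$-strongly monotone maps $A,B:\R^n\to\R^n$ with $\|x^\ast\|=R$ on which the output of the method satisfies
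\[
\|\hat u-u^\ast\|^2\geq\gamma^N(G_{\rm end})_{11}.
\]
Here $G_{\rm end}$ is the last matrix selected by the strategy for the calls of that run.
\end{lemma}
\begin{proof}
Put $\tilde G_i=\gamma^iG_i$. Then $\tilde G_{i-1}\succeq\tilde G_i$ and $\hl_i^T\tilde G_i\hl_i<\ell_i^T\tilde G_{i-1}\ell_i$. We answer the calls one at a time. After call $i$ we keep a subspace $V_i$ of dimension at most $3i$, a provisional solution $Z_i^\ast$, and affine subspaces $\mathcal L_1,\mathcal L_{-1}\subset V_i^2$, such that:
\begin{enumerate}
\item[(i)] $Z_i^\ast$ has Gram matrix $G_0$, and $Z_i^\ast-\Pi_{V_i}Z_i^\ast$ has Gram matrix $\tilde G_i$;
\item[(ii)] $\mathcal L_\epsilon$ is $\epsilon$-compatible with $Z_i^\ast$ and contains all answers given so far for $T_\epsilon$.
\end{enumerate}
Initially $V_0=\{0\}$, both $\mathcal L_\epsilon$ are empty, and $Z_0^\ast$ is any pair with Gram matrix $G_0$.

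Suppose that call $i$ asks for $Z\in\Gamma_{\epsilon_i}$ with $Z\ell_i=w$. Let $V=V_{i-1}+\R w$. Since $\dim V^\perp\geq4$, there are $X,Y\in(V^\perp)^2$ with
\[
X^TX=\tilde G_{i-1}-\tilde G_i,\qquad Y^TY=\tilde G_i,\qquad X^TY=0.
\]
Put $Z_i^\ast=\Pi_{V_{i-1}}Z_{i-1}^\ast+X+Y$ and $V_i=V+\operatorname{range}X$. For each $Z\in V_{i-1}^2$, the pairs $Z-Z_i^\ast$ and $Z-Z_{i-1}^\ast$ have the same Gram matrix. So (i) holds, and both $\mathcal L_\epsilon$ remain compatible. Moreover,
\[
\operatorname{dist}(Z_i^\ast\hl_i,V_i)^2=\hl_i^T\tilde G_i\hl_i<\ell_i^T\tilde G_{i-1}\ell_i=\operatorname{dist}(Z_i^\ast\ell_i,V)^2.
\]
Proposition \ref{prop:extension}(b), with $V'=V_i$, enlarges $\mathcal L_{\epsilon_i}$ so that it contains a pair $Z$ with $Z\ell_i=w$. We answer with that pair, which preserves (ii).

Suppose that the method outputs $\hat u$ after $m\leq N$ calls. Let $Z^\ast=\Pi_{V_m}Z_m^\ast+Y$, where $Y^TY=\tilde G_m$ and the columns of $Y$ are orthogonal to $V_m+\R\hat u$. Properties (i) and (ii) hold for $Z^\ast=[u^\ast\ a^\ast]$ as well. In particular $\|u^\ast+a^\ast\|=R$, and $\|\hat u-u^\ast\|^2\geq(\tilde G_m)_{11}$.

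It remains to define the operators. For each $\epsilon$, take the vectors $\ell,\hl$ of type $(\epsilon,1)$ and the map $\Phi$ of Proposition \ref{prop:extension}(a). Let $\Gamma_\epsilon=\{Z:Z\hl=\Phi(Z\ell)\}$. The first column of $Z\in\Gamma_\epsilon$ is $(I+\Phi)(Z\ell)/(2c)$, and $I+\Phi$ is an affine bijection. Hence $\Gamma_\epsilon$ defines an affine map $T_\epsilon$ on $\R^n$. It is $\beta$-strongly monotone by \eqref{nonexp}, and maximal by continuity. Since $\Gamma_\epsilon\supset\mathcal L_\epsilon\cup\{Z^\ast\}$, these maps reproduce all the answers, and $u^\ast$ solves \eqref{MIP}. The same construction applies after any number of calls, so every partial run above is also a run on a legitimate problem.
\end{proof}

The two lemmas match exactly.

\begin{theorem}\label{thm:duality}
Fix any schedule. Let $s^\ast$ be the largest $s$ such that $Q_N\succeq se_1e_1^T$ for some feasible weights. Among all methods that follow the schedule, the least worst-case error is $1/\sqrt{s^\ast}$, read as $+\infty$ if $s^\ast=0$. It is attained by a two-vector method, and it is unchanged if $A$ and $B$ are required to be affine.
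\end{theorem}
\begin{proof}
Consider the semidefinite program of minimizing $\langle Q_0,G_0\rangle$ subject to
\[
G_0\succeq\dots\succeq G_N\succeq0,\qquad\hl_i^TG_i\hl_i\leq\ell_i^TG_{i-1}\ell_i\quad(1\leq i\leq N),\qquad(G_N)_{11}\geq1.
\]
Its value is nonnegative, and $G_i=2M^{N-i}I$ is strictly feasible for large $M$. So there is no duality gap, and the dual optimum is attained.

Attach multipliers $Y_i\succeq0$ to $G_{i-1}\succeq G_i$, $Y_{N+1}\succeq0$ to $G_N\succeq0$, and $\sigma_i,s\geq0$ to the scalar constraints. The dual problem maximizes $s$ subject to
\begin{gather*}
Q_0=Y_1+\sigma_1\ell_1\ell_1^T,\qquad Y_N+\sigma_N\hl_N\hl_N^T=Y_{N+1}+se_1e_1^T,\\
Y_i+\sigma_i\hl_i\hl_i^T=Y_{i+1}+\sigma_{i+1}\ell_{i+1}\ell_{i+1}^T\quad(1\leq i<N).
\end{gather*}
These conditions say that the weights are feasible and that $Q_N\succeq se_1e_1^T$. Thus $s^\ast$ exists and is the value of the program.

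Lemma \ref{lem:upper} gives the upper bound. For the lower bound, take strictly feasible points whose objective values tend to $s^\ast$. Each one is a strategy, and we apply Lemma \ref{lem:lower} with $\gamma\to1$.
\end{proof}

\section{Results on Optimal Convergence Rates}\label{sec:rates}

We start with a family of strategies that make calls to $B$ useless. For $U>0$ and $P\geq0$ let
\[
G(U,P)=U\begin{pmatrix}1&-\beta\\-\beta&\beta^2\end{pmatrix}+P\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
Its $(1,1)$ entry is $U$, and $\langle Q_0,G(U,P)\rangle=(1-\beta)^2U+P$. Since $\omega_{-1}(G(U,P))=0$, identity \eqref{identity} shows that leaving the matrix unchanged is admissible for every call to $B$. For a call to $A$ of type $(1,t)$,
\[
\ell^TG(U,P)\ell=(t-\beta)^2U+P,\qquad\hl^TG(U,P)\hl=(t+3\beta)^2U+P.
\]
So each of the following moves is admissible for that call:
\begin{enumerate}
\item[(M1)] keep $U$, and lower $P$ by at least $8\beta(t+\beta)U$, provided that it stays nonnegative;
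\item[(M2)] keep $P$, and multiply $U$ by $(t-\beta)^2/(t+3\beta)^2$, provided that $t\neq\beta$.
\end{enumerate}

\begin{theorem}\label{thm:law}
Let $1=t_1\leq t_2\leq\dots\leq t_k$. Define $W_0=(1-\beta)^2$ and
\begin{equation}\label{law}
W_j=W_{j-1}+8\beta(t_j+\beta)\sigma_j,\qquad\sigma_j=\min\Big\{1,\frac{W_{j-1}}{(t_j-\beta)^2}\Big\},
\end{equation}
with $\sigma_j=1$ if $t_j=\beta$. Consider methods that make at most $k$ calls to $A$, the $j$-th with step size $1/t_j$, and any bounded number of arbitrary calls to $B$. Their least worst-case error is $W_k^{-1/2}$. It is attained by a two-vector method with $k$ calls to each operator.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Put $(U_k,P_k)=(1,0)$ and define the earlier pairs backwards. If $\sigma_j=1$, let $U_{j-1}=U_j$ and $P_{j-1}=P_j+8\beta(t_j+\beta)U_j$. If $\sigma_j<1$, let $U_{j-1}=U_j(t_j+3\beta)^2/(t_j-\beta)^2$ and $P_{j-1}=P_j$. Read forwards, these are moves (M1) and (M2), so they form a strategy.

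When $\sigma_j<1$, the recursion \eqref{law} gives $W_j=W_{j-1}(t_j+3\beta)^2/(t_j-\beta)^2$. Hence in both cases $W_jU_j+P_j=W_{j-1}U_{j-1}+P_{j-1}$. So $R^2=W_0U_0+P_0=W_k$. Since all $U_j\geq1$, Lemma \ref{lem:lower} gives the bound.

\emph{Upper bound.} We alternate calls to $A$ and $B$ and exhibit feasible weights. Write quadratic forms in the variables $u$ and $q=a+\beta u$, and let
\[
\mathcal Q(W,h)=W\|u\|^2+2h\langle u,q\rangle+\|q\|^2.
\]
Put $h_j=\sigma_j(t_j-\beta)$ for $j\leq k$ and $h_{k+1}=0$. Then $h_j^2\leq W_{j-1}$. Since $\sigma_1=1$, the initial form is $\mathcal Q(W_0,h_1)$. We show that one call to each operator takes $\mathcal Q(W_{j-1},h_j)$ to $\mathcal Q(W_j,h_{j+1})$.

For the call to $A$ we have $Z\ell=(t_j-\beta)u+q$ and $Z\hl=(t_j+3\beta)u-q$. The weight $\sigma_j$ is feasible, because
\[
\mathcal Q(W_{j-1},h_j)-\sigma_j\|Z\ell\|^2=\big(W_{j-1}-\sigma_j(t_j-\beta)^2\big)\|u\|^2+(1-\sigma_j)\|q\|^2\geq0.
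\]
The new form is $\mathcal Q(W_j,h)$ with $h=-\sigma_j(t_j+3\beta)$. It is nonnegative, so $|h|\leq r:=\sqrt{W_j}$.

We have $h\leq h_{j+1}$. This is clear if $h_{j+1}\geq0$. Otherwise $1\leq t_j\leq t_{j+1}<\beta$, so that $(t_j-\beta)^2\leq W_0$ and $\sigma_j=1$. Then $h<-\beta<h_{j+1}$.

Now call $B$ with $t=r-\beta$, which is positive because $W_j\geq W_1=(1+3\beta)^2$. For this call $Z\ell=ru-q$ and $Z\hl=ru+q$, and
\[
\mathcal Q(W_j,h)=\frac{r-h}{2r}\|Z\ell\|^2+\frac{r+h}{2r}\|Z\hl\|^2.
\]
Since $h\leq h_{j+1}\leq r$, the weight $(h_{j+1}-h)/(2r)$ is feasible, and it produces $\mathcal Q(W_j,h_{j+1})$. The final form is $\mathcal Q(W_k,0)\geq W_k\|u\|^2$, and Lemma \ref{lem:upper} applies.
\end{proof}

Taking all $t_j=1$ proves \eqref{main0}:

\begin{corollary}\label{cor:unit}
For every $k\geq1$, $E_0(k)^{-2}=(1-\beta)^2+8\beta(1+\beta)k$.
\end{corollary}

At the other extreme, the value is also exact, even though the types of the calls may be chosen adaptively.

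\begin{theorem}\label{thm:free}
For every $k\geq1$, $E_\infty(k)=1/(1+\beta(4k-1))$.
\end{theorem}
\begin{proof}
For $t_j=1+4\beta(j-1)$, the recursion \eqref{law} gives $W_j=(t_j+3\beta)^2$. This proves the upper bound.

For the lower bound put $N=2k$, $\nu_i=(-1)^{i-1}$, $\tau_i=1+2\beta(i-1)$ and $U_i=(\tau_N+\beta)/(\tau_i+\beta)$. For $z\in\R$, let $H(z)=(1,z)^T(1,z)$. Define
\begin{gather*}
G_N=H(\nu_N\beta),\qquad G_{i-1}=G_i+(U_{i-1}-U_i)H(-\nu_i\tau_i)\quad(2\leq i\leq N),\\
G_0=G_1+8\beta(1+\beta)U_1H(-1).
\end{gather*}
These matrices decrease with $i$ and are positive definite for $i<N$. From $\tau_i(U_{i-1}-U_i)=\beta(U_{i-1}+U_i)$, backward induction gives $(G_i)_{11}=U_i$ and $(G_i)_{12}=\nu_i\beta U_i$ for $i\geq1$. That is, $\omega_{\nu_i}(G_i)=0$.

We claim that each move is admissible for every type $(\epsilon,t)$. With $\Delta=G_{i-1}-G_i\succeq0$, identity \eqref{identity} gives
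\[
\ell^TG_{i-1}\ell-\hl^TG_i\hl=\ell^T\Delta\ell+4c\,\omega_\epsilon(G_i)=\hl^T\Delta\hl+4c\,\omega_\epsilon(G_{i-1}).
\]
This is nonnegative if $\epsilon=\nu_i$, and also if $i\geq2$ and $\epsilon=\nu_{i-1}$. In the remaining case $i=1$, $\epsilon=-1$, it equals $8\beta U_1\big((1+\beta)(t+1)^2-(t+\beta)\big)\geq0$.

Finally, let $\lambda_i=(\tau_i,\nu_i)^T$. For $1\leq i<N$,
\[
\lambda_i^TG_i\lambda_i=\lambda_{i+1}^TG_i\lambda_{i+1}=\lambda_{i+1}^TG_{i+1}\lambda_{i+1},
\]
first by \eqref{identity} and then because $H(-\nu_{i+1}\tau_{i+1})\lambda_{i+1}=0$. Therefore
\[
\langle Q_0,G_0\rangle=\lambda_1^TG_1\lambda_1=\lambda_N^TG_N\lambda_N=(\tau_N+\beta)^2.
\]
Since $(G_N)_{11}=1$, Lemma \ref{lem:lower} completes the proof.
\end{proof}

The methods in Theorem \ref{thm:law} vary the step size of $B$ freely. The next lemma lets us restrict both operators.

\begin{lemma}\label{lem:alternate}
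Consider a schedule with $\epsilon_i=(-1)^{i-1}$. Let $b_0=1$ and $b_1,\dots,b_N\geq0$, and put
\[
S_i=(1+\beta)^2+4\beta\sum_{j=1}^ib_j,\qquad s_i=S_i-(b_i+\beta)^2.
\]
Suppose that for each $i$, with $c=c_i$, $S=S_{i-1}$, $d=b_{i-1}+\beta$ and $d'=b_i-\beta$,
\begin{equation}\label{conditions}
d+d'\leq2\min\{c,S/c\},\qquad(c-d)(S/c-d')+(c-d')(S/c-d)\geq0.
\end{equation}
Then the weights $\sigma_i=(b_{i-1}+b_i)/(2c_i)$ are feasible, and the corresponding two-vector method satisfies $s_N\|u_N-u^\ast\|^2\leq\|x_0-x^\ast\|^2$. In particular, this is so if $d,d'\leq\min\{c,S/c\}$ for each $i$.
\end{lemma}
\begin{proof}
By \eqref{identity} and induction on $i$,
\begin{equation}\label{forms}
\|[u\ a]\|_{Q_i}^2=\|b_iu+(-1)^ia\|^2+s_i\|u\|^2.
\end{equation}
In the variables $u$ and $\epsilon_ia-\beta u$, the form $Q_{i-1}-\sigma_i\ell_i\ell_i^T$ has the matrix
\[
\begin{pmatrix}S-\sigma_ic^2&d-\sigma_ic\\ d-\sigma_ic&1-\sigma_i\end{pmatrix},\qquad\sigma_i=\frac{d+d'}{2c}.
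\]
The first condition in \eqref{conditions} makes its diagonal nonnegative. Its determinant is half of the left side of the second condition. So the weights are feasible, and Lemma \ref{lem:upper} applies.
\end{proof}

\begin{theorem}\label{thm:bothunit}
There is a two-vector method, with gains independent of $k$, that alternates between $J_A$ and $J_B$ and satisfies, for every $k\geq1$,
\[
4\beta(1+\beta)\big(2k-1-\beta\ln(2k+1)\big)\,\|u_{2k}-u^\ast\|^2\leq\|x_0-x^\ast\|^2.
\]
Consequently, for fixed $\beta$, $\bar E_0(k)^{-2}=8\beta(1+\beta)k+O(\ln k)$ as $k\to\infty$.
\end{theorem}
\begin{proof}
Take all $t_i=1$, so that $c=1+\beta$. Let $b_i=c-\delta_i$ with $\delta_i=\beta c/(c+i)$. Then $b_0=1\leq b_i\leq c$ and $S_i\geq c^2+4\beta i$. This gives the first condition in \eqref{conditions}. For call $i+1$, the left side of the second condition is
\[
(\delta_i+\delta_{i+1})\frac{S_i-c^2}{c}-2(\beta-\delta_i)(\beta+\delta_{i+1})
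\geq\frac{8\beta^2i}{c+i+1}-\frac{2\beta^2i(2c+i)}{(c+i)^2}.
\]
This is nonnegative, since $c+i+1$ and $2c+i$ are both at most $2(c+i)$.

We have $\sum_{i=1}^N\delta_i\leq\beta c\ln(N+1)$ and $(b_N+\beta)^2\leq c^2+4\beta c$. Hence $s_N\geq4\beta c(N-1-\beta\ln(N+1))$. Apply Lemma \ref{lem:alternate} with $N=2k$. The last assertion follows from this bound and Corollary \ref{cor:unit}.
\end{proof}

\begin{remark}
The gains of this method can be read off from \eqref{forms}. With $b_i=(1+\beta)(i+1)/(i+1+\beta)$ and $\theta_i=b_{i-1}+b_i$, they are
\[
\kappa_i^1=\frac{\theta_i(1+2\beta-b_i)}{s_i},\qquad\kappa_i^2=(-1)^i(\theta_i-b_i\kappa_i^1).
\]
Thus $\kappa_i^1\sim1/(2i)$ and $|\kappa_i^2|\to2+2\beta$. With these limiting gains, two consecutive calls change $a$ by $2+2\beta$ times the difference of the two resolvent values. In this sense the method does use the relaxation parameter $2+2\beta$, but only in the dual variable, while the primal variable is averaged.
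\end{remark}

We now prove the main result.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $\beta$, such that for all $K\geq1$ and $k\geq3$,
\[
\ln_K\Big(\frac{k}{\ln k}\Big)-C\ \leq\ 16\beta^2k^2E_K(k)^2\ \leq\ 16\beta^2k^2\bar E_K(k)^2\ \leq\ \ln_K\Big(\frac{k}{\ln k}\Big)+C.
\]
The upper bound is achieved by a two-vector method. The lower bound holds for affine operators, and it remains valid if any bounded number of calls to $B$ is allowed.
\end{theorem}
\begin{proof}
Put $L=\ln_K(k/\ln k)$, so that $0\leq L\leq\ln k$.

\medskip\noindent\textbf{Lower bound.}
We use the matrices $G(U,P)$, leaving them unchanged at calls to $B$. Let $(U_j,P_j)$ be the state after the $j$-th call to $A$, and let that call have type $(1,t_j)$. We may assume that there are exactly $k$ such calls. Write $\eta_j=1/(8\beta U_j)$, and start from $\eta_0=1+6\beta$ and $P_0=k$.

Let $p_j=P_{j-1}/(k-j+1)$. Call $j$ is \emph{cheap} if $t_j+\beta\leq p_j\eta_{j-1}$, and then we apply (M1), lowering $P$ by $p_j$. Otherwise it is \emph{expensive}, and we apply (M2).

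We have $p_1=1$. For $j<k$, a cheap call gives $p_{j+1}=p_j$, and an expensive one gives $p_{j+1}=p_j(k-j+1)/(k-j)$. Thus $p_j\geq1$, and $\eta_j$ is nondecreasing. An expensive call therefore has $t_j>1+5\beta$. So (M2) is allowed, and the expensive calls use at most $K$ distinct values of $t_j$.

For an expensive call put $z=t_j-\beta>4\beta$. Then $\eta_j=\eta_{j-1}(1+4\beta/z)^2$, which gives
\begin{equation}\label{expensive}
z\ln(\eta_j/\eta_{j-1})\leq8\beta,\qquad p_j\eta_j<(z+2\beta)(1+4\beta/z)^2\leq z+20\beta.
\end{equation}
Let $y=\eta_k$. We claim that
\begin{equation}\label{claim}
y\big(\ln_K(y/\eta_0)-6\big)\leq2\beta(k+4).
\end{equation}

Let $M$ be the number of expensive calls. If $M=0$, then $y=\eta_0$ and the claim is trivial. Otherwise, for each expensive call $j$, set $\phi=t_j+19\beta$ on $(\eta_{j-1},\eta_j]$. This defines a step function on $(\eta_0,y]$ with at most $K$ values. By \eqref{expensive}, $\phi(\eta)\geq\eta$ and
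\[
\int_{\eta_0}^y\phi(\eta)\,\frac{d\eta}{\eta}\leq8\beta M+20\beta\ln(y/\eta_0)\leq8\beta M+4y.
\]
At the last expensive call, $p_j$ is a product of $M-1$ distinct factors $(k-i+1)/(k-i)$, and so is at least $k/(k-M+1)$. Put $g=\min\{4,k/(k-M+1)\}\geq1$. Then $\phi(y)\geq gy$ by \eqref{expensive}. We also have $(M-1)/g\leq k/4$. This is clear if $g=4$, and otherwise $(M-1)/g=kg^{-1}(1-g^{-1})$.

Replace $\phi$ by $\min\{\phi,gy\}$ and extend it by the value $gy$ to $(y,gy]$. It still takes at most $K$ values and is at least $\eta$. Proposition \ref{prop:integral} yields
\[
gy\ln_K(y/\eta_0)\leq gy\ln_K(gy/\eta_0)\leq8\beta M+4y+gy\ln g.
\]
Dividing by $g$, and using $M/g\leq k/4+1$ and $4+\ln4<6$, we obtain \eqref{claim}.

Let $C_1=6+\ln(\eta_0/\beta)$. Then
\[
2\beta(k+4)/y\geq L-C_1.
\]
Indeed, if $y\leq\beta k/\ln k$, the left side is at least $\ln k$. If $y>\beta k/\ln k$, the inequality follows from \eqref{claim} and \eqref{logshift}. The strategy has $R^2=k+C_0$ with $C_0=(1-\beta)^2U_0$, and it ends with $U_k=1/(8\beta y)$. By Lemma \ref{lem:lower}, $16\beta^2k^2$ times the squared worst-case error of the method is at least
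\[
\frac{k^2}{(k+4)(k+C_0)}\max\{0,L-C_1\}\geq L-C_1-4-C_0,
\]
where we used $L\leq k$.

\medskip\noindent\textbf{Upper bound.}
One call to $J_A$ already gives error at most $1/(1+\beta)$. So we may assume that $k$ exceeds a threshold depending on $\beta$. Since $L=0$ for $K\geq1+\ln k$, and $\bar E_K$ is nonincreasing in $K$, we may also assume $K\leq2+\ln k$. Put
\[
C_2=\ln2+\ln_1(8\beta),\qquad D=C_2+5+6\beta,\qquad y=\frac{4\beta k}{L+D}.
\]
For large $k$ we have $y\geq\max\{1,8\beta K+4\beta\}$.

We also have $\ln_Ky\leq L+C_2$. To see this, note that $\ln(k/\ln k)\geq\frac12\ln k$. For $K=1$ this gives $y\leq8\beta k/\ln k$. For $K\geq2$ it gives
\begin{equation}\label{compare}
\ln_Kk\leq\ln_K(k/\ln k)+\ln2,
\end{equation}
and $y\leq4\beta k$. In both cases \eqref{logshift} yields the assertion.

Take $1=\tau_0\leq\dots\leq\tau_K=y$ from Proposition \ref{prop:menu}, and let $\gamma_j=\tau_j+\beta$. Starting from $S_0=\gamma_0^2$, define
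\[
m_i=\max_{0\leq j\leq K}\min\{\gamma_j,S_{i-1}/\gamma_j\},\qquad b_i=m_i-\beta,\qquad S_i=S_{i-1}+4\beta b_i,
\]
and let $t_i=\tau_j$ for a maximizing $j$. The numbers $m_i$ are nondecreasing and $m_1=1+\beta$. We make $N=2k$ alternating calls, replacing the last value $b_N$ by $\beta$. For every call, $d,d'\leq m_i=\min\{c_i,S_{i-1}/c_i\}$. So Lemma \ref{lem:alternate} applies, with $s_N=S_{N-1}$.

It remains to bound $S_{N-1}$ from below. We count the steps that the recursion needs to pass from $S\geq\gamma_{j-1}^2$ to $S\geq\gamma_j^2$.
\begin{itemize}
\item Once $S\geq\gamma_{j-1}^2$, each step adds at least $4\beta\tau_{j-1}$. Since $\gamma_{j-1}/\tau_{j-1}\leq1+\beta$, the level $\gamma_{j-1}\gamma_j$ is reached within $1+(1+\beta)(\tau_j-\tau_{j-1})/(4\beta)$ steps.
\item While $\gamma_{j-1}\gamma_j\leq S<\gamma_j^2$, the quantity $S/\gamma_j-\beta$ lies in $[\tau_{j-1},\tau_j)$, and each step multiplies it by at least $1+4\beta/\gamma_j$. The logarithm of this factor is at least $4\beta/(\tau_j+5\beta)$. So this stage lasts at most $1+(\tau_j+5\beta)\ln(\tau_j/\tau_{j-1})/(4\beta)$ steps.
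\end{itemize}
Let $M$ be the first index at which the recursion has $S_M\geq\gamma_K^2$. Summing over $j$ and using Proposition \ref{prop:menu}, we find
\[
4\beta(M+1)\leq8\beta K+4\beta+(1+\beta)y+5\beta\ln y+y(\ln_Ky+3)\leq y(L+D)=4\beta k.
\]
Thus $M\leq k-1$. Each later step adds at least $4\beta y$, and so
\[
S_{2k-1}\geq4\beta yk=\frac{16\beta^2k^2}{L+D}.
\]
The method uses only the step sizes $1,1/\tau_1,\dots,1/\tau_K$, which completes the proof.
\end{proof}

\begin{corollary}\label{cor:logstar}
Fix $\beta>0$. The following statements hold for $E_K$ and for $\bar E_K$.
\begin{enumerate}
\item[(a)] For each fixed $K\geq1$, $E_K(k)=(1+o(1))\sqrt{\ln_Kk}/(4\beta k)$ as $k\to\infty$.
\item[(b)] For a sequence of integers $K(k)\geq0$, we have $E_{K(k)}(k)=O(1/k)$ if and only if $\log^\ast k-K(k)$ is bounded above.
\end{enumerate}
\end{corollary}
\begin{proof}
For fixed $K$ we have $\ln_K(k/\ln k)\sim\ln_Kk\to\infty$, which gives (a). By (a) and Corollary \ref{cor:unit}, either condition in (b) forces $K(k)\geq2$ for large $k$. By Theorem \ref{thm:main} and \eqref{compare}, the error is then $O(1/k)$ exactly when $\ln_{K(k)}k$ is bounded. This is equivalent to the stated condition.
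\end{proof}

\begin{remark}
The lower bounds in Theorems \ref{thm:law} and \ref{thm:main} survive if the method is told $B$ completely, provided that $B$ may be set-valued. Let $B=\beta I+N_F$, where $N_F$ is the normal cone operator of a fixed subspace $F$ whose dimension and codimension are at least $3k+3$. All Gram matrices that occur for these strategies, including the differences $\tilde G_{i-1}-\tilde G_i$, have the form $G(U,P)$ with $U,P\geq0$. So in the proof of Lemma \ref{lem:lower}, each of $Z_0^\ast$, $X$ and $Y$ can be taken of the form $[\,\xi\ \ \zeta-\beta\xi\,]$ with $\xi\in F$ and $\zeta\in F^\perp$. Then $Z^\ast\in\Gamma_{-1}$ automatically, and only $A$ has to be constructed.
\end{remark}

\section{Conclusion}

We have determined the dimension-free deterministic complexity of approximating the solution of \eqref{MIP} from resolvents, as a function of the number of step sizes allowed. At step size $1$, the optimal rate corresponds to the relaxation parameter $2+2\beta$. The relaxed PR method can diverge with that parameter, while a two-vector method attains the rate. After the first additional step size has brought the error to order $\sqrt{\ln k}/k$, each further one iterates the logarithm once more, and about $\log^\ast k$ of them are needed for the order $1/k$.

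The lower bounds use dimensions at least proportional to the number of calls, and operators that need not be subdifferentials. We do not claim them for fixed dimension, for convex minimization, or for randomized methods.

\end{document}
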